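# Exploration for LLM Reasoning without Base-Model Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from a language model finds a correct answer of probability $p$ after about $1/p$ attempts. Outcome-based exploration aims to do better by relying on gradient updates to generalize across reasoning traces, but its analysis assumes this generalization. We determine what a model's gradients can guarantee. For any differentiable autoregressive model, define the *gradient coverage* $\delta$ as the least probability mass that must be deleted, including every correct trace, for the remaining log-likelihood gradients to average to zero. Always $\delta\ge p$, and $\delta$ can equal $1$ while $p$ is arbitrarily small. We prove two main results. (i) For every joint law of gradient, outcome and reward, the minimax pass@$k$ is exactly $1-(1-\delta)^k$ with gradient access, against $1-(1-p)^k$ without it. (ii) One polynomial-time sampler, which knows neither this law nor the verifier, returns at most $d+1$ traces that contain a correct one with probability at least $\delta$, where $d$ is the number of parameters. The factor $d$ is necessary. When gradients depend only on the final answer and can move the answer distribution freely, the sampler returns exactly one trace per answer. Under compatible function approximation, it samples the KL-regularized optimal policy exactly, at a cost independent of $p$.

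## 1 Introduction

Reinforcement learning (RL) with verifiable rewards improves the accuracy of large language models (LLMs), but it can only reinforce answers that get sampled. If the base model solves a question with probability $p$, waiting for a success costs about $1/p$ rollouts. Training can make matters worse. Song, Kempe and Munos (2025) found that RL eventually solves fewer training questions than the base model sampled equally often.

Existing theory suggests that this cost is hard to avoid. Foster, Mhammedi and Rohatgi (2025) prove that the base model's coverage of good responses limits the running time of every algorithm that uses a sampling oracle. Mousavi-Hosseini and Erdogdu (2026) prove a related barrier for outcome rewards. These works get around the barrier with linear structure or process rewards.

Song et al. proposed another route. A question has many traces but few final answers, so the cost of exploration might scale with the number $m$ of answers. They showed that this fails unless one trace carries information about others. They then obtained a bound in $m$ by assuming that the learner, on seeing an answer, recognizes every trace that leads to it. An actual model generalizes through its gradients, which leaves two questions open. Which gradients make exploration easy, and what algorithm exploits them?

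Our answer starts from the identity $\mathbb E_\pi[\nabla\log\pi]=0$, usually cited to show that a constant baseline has no expected effect. It has a second use. If the gradients of wrong traces cannot cancel one another, then any weighted set of traces whose gradients do cancel must contain a correct one. We show that such a set can be generated token by token, and that no other use of the gradients gives a better guarantee in the worst case.

**Our contributions**

1. We introduce gradient coverage $\delta$ (Section 2) and prove that it determines the minimax pass@$k$ (Section 4.1). An assumption about the joint law of gradients and outcomes permits polynomial-cost exploration exactly when it forces $\delta$ to be at least inverse polynomial.
2. We give a sampler that attains $\delta$ with $d+1$ traces, for every architecture and every verifier (Section 3.1).
3. We derive guarantees for exact sampling, for training the weights, and for pass@1 on new questions. They depend on $1/p$ at most logarithmically (Section 3.2).
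4. We recover the $\sqrt{mT\log T}$ regret of outcome-based bandits from a condition on the model's gradients, and give a version of the sampler whose batch size does not depend on $d$ (Section 4.2).

## 2 Gradient Coverage: Generalization as Geometry

### 2.1 Preliminaries

Fix a question. A trace is a sequence $y\in\mathcal V^H$ over a finite vocabulary $\mathcal V$. The model is $\pi_\theta(y)=\prod_h\pi_\theta(y_h\mid y_{<h})$, with next-token probabilities that are positive and differentiable in $\theta\in\mathbb R^d$. The vector $\theta$ may be any chosen subset of the weights. The base model is $\pi=\pi_{\theta_0}$.

Each trace has an outcome $\phi(y)\in\{1,\dots,m\}$, which determines a reward $r(y)\in\{0,1\}$. Write $p=\mathbb E_\pi[r]$.

The *score* of a prefix $z$ is $s(z)=\nabla_\theta\log\pi_\theta(z)|_{\theta=\theta_0}$. Differentiating $\sum_v\pi_\theta(v\mid z)=1$ gives

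$$
s(\varnothing)=0,\qquad \sum_{v\in\mathcal V}\pi(v\mid z)\,s(zv)=s(z). \tag{1}
$$

A gradient step of size $\eta$ on a trace $y$ changes $\log\pi(y')$ by $\eta\,s(y)\cdot s(y')$ to first order. Generalization between traces at the base model is therefore described by the law of $(s(y),\phi(y),r(y))$ under $y\sim\pi$. We call this law the *gradient profile*.

### 2.2 Gradient Coverage

Define

$$
\delta=1-\max\Big\{\sum_y\nu(y)\ :\ 0\le\nu(y)\le\pi(y)(1-r(y)),\ \ \sum_y\nu(y)s(y)=0\Big\}. \tag{2}
$$

The base model is a stationary point of the likelihood of its own output. So $\delta$ is the least fraction of that output to delete so that no correct trace remains and the model is still stationary. By linear programming duality (Lemma 14),

$$
1-\delta=\min_{u\in\mathbb R^d}\ell(u),\qquad \ell(u)=\mathbb E_\pi\big[(1-r)(1+u\cdot s)_+\big]. \tag{3}
$$

Thus $\delta$ depends only on the profile, and $u=0$ gives $\delta\ge p$. Proposition 5 establishes the following.

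- **A rare strategy counts in full if it can be steered.** Suppose the model mixes a strategy $\mu$ with other behavior, and some unknown parameter direction changes only the mixing weight. Then $\delta$ is at least the accuracy of $\mu$, however small its weight. This also applies to a checkpoint where training has nearly eliminated $\mu$.
- **Compatible rewards have full gradient coverage.** If $p>0$ and $r-p=w\cdot s$ for some $w$, then $\delta=1$. This is compatible function approximation (Sutton et al., 1999) with zero error, imposed at the base model alone.
- **Well-spread wrong gradients give little gain.** If wrong traces have substantial gradients in every direction, then $\delta$ exceeds $p$ by at most a condition number. This holds even with two outcomes whose gradients are linearly separable.

## 3 Exploration with Balanced Batches

### 3.1 Batch Exploration via Balancing

The sampler keeps a weighted set of prefixes whose scores average to zero. By (1), extending every prefix by every token preserves this balance. It then prunes the set by random moves that preserve the balance exactly and each weight in expectation.

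> **Algorithm 1: Balanced Batch**
>
> Start with weight $Q(\varnothing)=1$. For $h=1,\dots,H$:
>
> 1. **Extend.** Replace each prefix $z$ in the support of $Q$ by its children $zv$, with weights $Q(z)\pi(v\mid z)$.
> 2. **Prune.** While the vectors $(1,s(z))$, $z\in\operatorname{supp}Q$, are linearly dependent:
>    - Find $c\ne0$ supported on $\operatorname{supp}Q$ with $\sum_zc(z)(1,s(z))=0$.
>    - Set $t_+=\min_{c(z)<0}Q(z)/|c(z)|$ and $t_-=\min_{c(z)>0}Q(z)/c(z)$.
>    - With probability $t_-/(t_++t_-)$, set $Q\leftarrow Q+t_+c$. Otherwise set $Q\leftarrow Q-t_-c$.
>
> Return $Q$.

**Theorem 1** (Informal version of Theorem 8). *Algorithm 1 runs in polynomial time and returns at most $d+1$ traces. For every verifier, one of them is correct with probability at least $\delta$.*

The algorithm never sees a reward, so the theorem applies to each answer separately. The expected number of distinct answers in the batch is at least the sum of their gradient coverages.

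### 3.2 Balanced Batches Improve pass@1

A batch that contains a correct trace can also serve as training data. For a distribution of questions, let $\bar\delta$ be the gradient coverage of the profile pooled over questions. Equivalently, all questions must share one vector $u$ in (3).

**Theorem 2** (Informal version of Theorems 11–13).

1. *If the reward is compatible at the base model, one verified batch gives an exact sample from $\pi^\star_\beta\propto\pi\,e^{r/\beta}$, for any $\beta>0$.*
2. *If the model is smooth and compatibility holds at all parameters with bounded $w$, fine-tuning on the correct traces of balanced batches drives the error to zero. The number of steps is proportional to the average of $\log(1/p)$.*
3. *Without any assumption, verified batches on $n$ questions yield a policy with test accuracy $\bar\delta-O\big(\sqrt{d\log(2d)/n}\big)$. The policy uses no verifier at test time.*

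## 4 Additional Analysis

### 4.1 Gradient Coverage Is Necessary

One might hope that another property of the gradients would suffice, such as a large margin between correct and wrong traces or a high correlation within each outcome. Such properties help only through their effect on $\delta$.

**Theorem 3** (Informal version of Theorem 6). *For every gradient profile, the best pass@$k$ that can be guaranteed over all models with that profile is $1-(1-\delta)^k$. For algorithms that see only the base model's probabilities, it is $1-(1-p)^k$.*

The first limit applies to algorithms that know the profile, restart from any prefix, and differentiate the model at any parameters. It therefore covers policy gradient with any exploration bonus. Algorithm 1 reaches the same value without knowing the profile, at the price of a factor $d+1$ in batch size. Proposition 7 shows that a factor of order $d$ is unavoidable.

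### 4.2 Outcome-Based Bandits

In the outcome-based bandit of Song et al., arms are traces and the mean reward of an arm depends only on its outcome. Their generalization assumption has a direct counterpart for gradients: traces with the same outcome have the same score.

**Theorem 4** (Informal version of Theorems 9 and 10). *Suppose scores depend only on outcomes and the parameters can move the outcome distribution in every direction. Then Algorithm 1 returns exactly one trace per outcome, and UCB on these traces has regret $O(\sqrt{mT\log T})$.*

*If scores instead deviate from their outcome means by $\sigma$ on average, a batch of at most $m+2$ traces fails with probability at most $\inf_u\{\ell(u)+\sigma\|u\|\}$.*

The choice of algorithm matters even in the first case. With two outcomes, all wrong traces share one score. Advantages that sum to zero, as in GRPO, then give a zero update until the first success, which takes $1/p$ samples on average. A balanced batch of two traces succeeds with certainty.

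## 5 Related Work

### 5.1 Coverage in LLM Post-Training

The closest computational result is that of Foster, Mhammedi and Rohatgi (2025). Besides their lower bound, they replace sequence-level coverage by token-level coverage for linear softmax policies under a representation condition. Their sampling oracle does not return gradients of next-token probabilities, so their lower bound is consistent with our results. Our guarantees hold for any differentiable architecture and involve neither kind of coverage. Our conditions are not implied by their realizability of a single optimal policy.

Mousavi-Hosseini and Erdogdu (2026) study linear autoregressive models under a token-level margin. Huang et al. (2026) ask which algorithms keep the cost of learning controlled by the base model's coverage.

### 5.2 Exploration in Theoretical RL

The analysis of natural policy gradient with compatible features by Agarwal et al. (2021) needs the sampling distribution to cover a comparator. Efficient algorithms without coverage are known when the optimal value function is linear in a deterministic system (Wen and Van Roy, 2013), or when all policies have linear values and resets are available (Yin et al., 2022).

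For $H=1$ and a uniform base model, the loss in (3) is the cost-sensitive hinge loss used by Foster and Krishnamurthy (2018). Sampling in proportion to the hinge, as in Theorems 6 and 13, also appears in their work. The objective in Theorem 12 is the marginal likelihood of latent-variable chain-of-thought training (Phan et al., 2023).

### 5.3 Balanced Sampling and Rare Events

Our pruning step is a randomized Carathéodory reduction, as in the cube method of Deville and Tillé (2004). Alternating extension with moment-preserving reduction is the recombination idea of Litterer and Lyons (2012). Stochastic beams (Kool et al., 2019) and weighted ensembles (Liu et al., 2026) give other unbiased samplers for language models. Kollman et al. (1999) use linear value models for adaptive importance sampling. What we add is balancing on the model's own score, the resulting probability of hitting a rare event, and the matching converse.

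## 6 Conclusion and Discussion

We identified what a model's gradients guarantee about exploration. With gradient access, $\delta$ takes the place of the base success probability, and one sampler attains it for all verifiers.

The work has three limitations. First, Proposition 5 shows that a large gain requires a parameter direction that raises wrong traces very little, and using that direction requires correspondingly accurate gradients. We have not measured $\delta$ in actual LLMs. Second, a batch of $d+1$ traces is practical only for small parameter subspaces or nearly low-rank scores. Third, the converse is a worst case over models with a given profile. A particular model may have useful structure that appears only after its parameters move.

## A Theoretical Results

### A.1 Problem Setup

**Queries.** An instance consists of a model, an outcome map and a reward. There are three kinds of query.

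- A *probability query* at a prefix $z$ returns $\pi(\cdot\mid z)$.
- A *gradient query* at any pair $(\theta,z)$ returns $\pi_\theta(\cdot\mid z)$ and its Jacobian in $\theta$.
- A *verifier query* at a trace $y$ returns $\phi(y)$ and $r(y)$.

**Performance metric.** An algorithm has *budget* $k$ if all its queries and outputs lie along at most $k$ traces, which it may choose adaptively. Its pass@$k$ is the probability that some output is correct. An algorithm with $k$ queries and outputs in total has budget $k$.

**Notation.** Norms are Euclidean, and $Q[f]=\sum_yQ(y)f(y)$. Running times for Algorithm 1 count real arithmetic operations.

**Proposition 5** (Bounds on gradient coverage).

1. *Suppose $\pi_{\theta(t)}=(1-\alpha(t))\pi'+\alpha(t)\mu$ for fixed distributions $\pi',\mu$ and differentiable $\theta(t),\alpha(t)$, with $\theta(0)=\theta_0$, $0<\alpha(0)<1$ and $\dot\alpha(0)\ne0$. Then $\delta\ge\mathbb E_\mu[r]$.*
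2. *If $p>0$, then $\delta\ge1-\mathbb E_\pi|r-p-w\cdot s|/p$ for every $w$.*
3. *If $\|s(y)\|\le G$ for all $y$, and $\mathbb E_\pi[(1-r)(e\cdot s)_+]\ge\gamma>0$ for all unit vectors $e$, then $\delta\le p(1+G/\gamma)$.*

*Proof.* For (1), differentiating at $t=0$ gives
$$\pi\,(\dot\theta\cdot s)=\dot\alpha(\mu-\pi')=\frac{\dot\alpha}{1-\alpha}(\mu-\pi).$$
So $u=(1-\alpha)\dot\theta/\dot\alpha$ satisfies $\pi\,(1+u\cdot s)=\mu$, and $\ell(u)=\mathbb E_\mu[1-r]$.

For (2), take $u=w/p$. On wrong traces, $1+u\cdot s=-(r-p-w\cdot s)/p$.

For (3), a minimizer $u$ satisfies $1\ge\ell(u)\ge\gamma\|u\|$. Hence
$$1=\mathbb E_\pi[1+u\cdot s]\le\ell(u)+p(1+G/\gamma).\qquad\square$$

### A.2 Lower Bound

The hard instances split a profile into two parts that both have mean score zero. Gradients then reveal nothing about which part lies ahead of a prefix.

**Theorem 6** (Minimax pass@$k$). *Fix a gradient profile $P$ and $k\ge1$. Take the supremum over algorithms of budget $k$, which may depend on $P$, of the infimum of pass@$k$ over instances with profile $P$.*

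1. *With gradient and verifier queries, this value is $1-(1-\delta)^k$.*
2. *With probability and verifier queries, it is $1-(1-p)^k$.*

*In the first case, if $0<\delta<1$, instances with $H=\lceil\log_2(1/\delta)\rceil+1$ already force pass@$k\le2k\delta$.*

*Proof.* **Attaining the values.** Independent base samples attain the second value.

For the first, let $u$ minimize $\ell$ and put $g(z)=1+u\cdot s(z)$. Generate a trace by drawing each token with probability proportional to $\pi(v\mid z)\,g(zv)_+$. By (1), the normalizer is at least $g(z)$. Since $g(\varnothing)=1$, the procedure is well defined and $g$ stays positive along the trace.

Token $v$ is drawn with probability at most $\pi(v\mid z)\,g(zv)_+/g(z)$. These ratios telescope, so $y$ is generated with probability at most $\pi(y)g(y)_+$. One rollout therefore fails with probability at most $\ell(u)=1-\delta$. Use $k$ independent rollouts.

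**Hard instances for gradient queries.** If $\delta=0$ then no trace is correct, and if $\delta=1$ there is nothing to prove. Assume $0<\delta<1$.

Take an optimal $\nu$ in (2). Let $P_0$ be the law of $(s,\phi,r)$ under $\nu/(1-\delta)$. It has mean score zero, contains no correct atom, and satisfies $(1-\delta)P_0\le P$.

Let $\mathcal V$ have one token per atom of $P$, so $|\mathcal V|\ge2$. Call the $M=|\mathcal V|^{H-1}$ prefixes of length $H-1$ *cells*. Put
$$S=\lceil\delta M\rceil,\qquad \alpha=S/M,\qquad P_1=\frac{P-(1-\alpha)P_0}{\alpha}.$$
Since $\alpha\ge\delta$, $P_1$ is a probability distribution. Its mean score is zero. For $b\in\{0,1\}$, fix a map $\iota_b$ from $\mathcal V$ onto the support of $P_b$, and a positive distribution $\lambda_b$ on $\mathcal V$ whose image under $\iota_b$ is $P_b$.

Give type $1$ to a uniformly random set of $S$ cells, and type $0$ to the others. The first $H-1$ tokens are uniform for every $\theta$. In a cell of type $b$, the last token $v$ has probability proportional to
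$$\lambda_b(v)\exp(\theta\cdot s_{\iota_b(v)}),$$
where $s_i$ is the score of atom $i$. The trace receives the outcome and reward of the atom $\iota_b(v)$.

Set $\theta_0=0$. Because $P_b$ has mean score zero, the score of this trace is exactly $s_{\iota_b(v)}$. Every such instance thus has profile $(1-\alpha)P_0+\alpha P_1=P$.

**Bounding success.** Fix the algorithm's random seed. Run it with all cells of type $0$, stopping it if it tries to enter more than $k$ cells. Let $C$ be the set of cells it enters by a query or an output.

If no cell of $C$ has type $1$ in the true instance, the true run receives the same answers, and all its outputs are wrong. So for large $M$, its success probability averaged over instances is at most
$$1-\prod_{i=0}^{k-1}\frac{M-S-i}{M-i}.$$
This tends to $1-(1-\delta)^k$ as $H\to\infty$. For every $M$, a union bound gives success probability at most $kS/M\le k(\delta+1/M)$, which proves the last claim.

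**Hard instances for probability queries.** Assume $0<p<1$. Build the same base distribution with $p$ in place of $\delta$ and $P_0=P(\cdot\mid r=0)$. Let $i(y)$ be the atom assigned to $y$. Define $\pi_\theta(y)\propto\pi(y)\exp(\theta\cdot s_{i(y)})$, normalized over all traces and factorized into next-token probabilities.

Since $P$ has mean score zero, the profile is again $P$. Probability and verifier queries outside cells of type $1$ have fixed answers, so the same argument applies. $\square$

Not knowing the profile has a further cost.

**Proposition 7** (Dependence on dimension). *Let $d\ge1$ and $0<p\le\delta$, with $1/\delta$ an integer. There are instances with these parameters on which success with probability $1/2$ requires verifying or outputting at least $\frac14\min\{d/\delta,1/p\}$ traces, even if the model is known.*

*Proof.* Put $b=1/\delta$ and $j=\min\{d,\lfloor1/(bp)\rfloor\}$. Take $H=1$, with $j$ groups of $b$ tokens, each token having probability $p$. Put any remaining mass on one extra token. Add $\theta_i$ to the logits of group $i$, and set $\theta_0=0$. Exactly one of the $jb$ grouped tokens is correct.

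A measure $\nu$ of total mass $a$ has mean score zero exactly when every group has mass $abp$. The correct token's group has wrong mass $(b-1)p$, so $a\le1-1/b$. Equality is reached by keeping all wrong tokens of that group and a fraction $1-1/b$ of everything else. The gradient coverage is therefore $1/b$.

If the correct token is uniformly random, $N$ attempts find it with probability at most $N/(jb)$. Finally, $jb\ge\frac12\min\{d/\delta,1/p\}$. $\square$

### A.3 Balanced Batches

Let $d_0\le d$ be the dimension of the span of the scores of complete traces.

**Theorem 8** (Upper bound). *Algorithm 1 uses at most $(d_0+1)H$ gradient queries, all at $\theta_0$, and $O(H|\mathcal V|d^4)$ arithmetic operations. It returns a random probability distribution $Q$ on traces such that:*

1. *the vectors $(1,s(y))$, $y\in\operatorname{supp}Q$, are linearly independent, so $|\operatorname{supp}Q|\le d_0+1$;*
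2. *$Q[s]=0$ always;*
3. *$\mathbb E[Q(y)]=\pi(y)$ for every $y$.*

*For every reward function, $\Pr(Q[r]>0)\ge\delta$.*

*Proof.* Consider a pruning move. Since $c\ne0$ and $\sum_zc(z)=0$, the vector $c$ has entries of both signs. So $t_+$ and $t_-$ are positive and finite. Either update keeps the weights nonnegative, sets at least one to zero, and preserves $\sum_zQ(z)(1,s(z))$. The conditional expected change in $Q$ is
$$\frac{t_-t_+-t_+t_-}{t_++t_-}\,c=0.$$

Extension also preserves $\sum_zQ(z)(1,s(z))$, by (1). This sum starts at $(1,0)$, so $Q$ is a probability distribution with $Q[s]=0$.

If $\mathbb E[Q(z)]=\pi(z)$ at one level, then extension gives $\mathbb E[Q(zv)]=\pi(zv)$. Pruning consists of a bounded number of mean-zero moves, so it preserves these expectations. Induction proves property 3.

Independence is the stopping rule for pruning. By (1), each prefix score is an average of trace scores. Hence at most $d_0+1$ prefixes survive at each level, and each needs one query. Each level has at most $(d+1)|\mathcal V|$ pruning moves. A move can be found by Gaussian elimination on at most $d+2$ vectors, in $O(d^3)$ operations.

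For the last claim, let $E$ be the event $Q[r]=0$, and define
$$\nu(y)=\mathbb E[Q(y)\mathbf 1_E].$$
This measure vanishes on correct traces. It satisfies $\nu\le\pi$ by property 3, and $\sum_y\nu(y)s(y)=0$ by property 2. So it is feasible in (2). Its total mass is $\Pr(E)$, which is therefore at most $1-\delta$. $\square$

One can alternate verifier queries between independent balanced batches and base samples. This finds a correct trace after at most $2\min\{(d+1)/\delta,1/p\}$ verifier queries in expectation, matching Proposition 7 up to a constant.

**Remark.** The proof uses only (1), so it tolerates inexact gradients. Suppose each token's log-probability gradient is known to within $\xi$. Subtracting the mean of the estimates at each prefix restores (1) and leaves each trace score accurate to $2H\xi$. The failure probability is then at most $\inf_u\{\ell(u)+2H\xi\|u\|\}$.

### A.4 Strong and Soft Generalization

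Let $P_\theta(o)$ be the probability of outcome $o$, and suppose all $m$ outcomes occur.

**Assumption 1** (Strong gradient generalization). There are vectors $s_1,\dots,s_m$ with $s(y)=s_{\phi(y)}$, and the Jacobian of $\theta\mapsto(P_\theta(o))_{o\le m}$ has rank $m-1$ at $\theta_0$.

**Theorem 9.** *Under Assumption 1, Algorithm 1 uses at most $mH$ gradient queries and returns exactly one trace of each outcome $o$, with weight $P_{\theta_0}(o)$. For stochastic rewards in $[0,1]$ whose means depend only on the outcome, UCB on these traces has expected regret $O(\sqrt{mT\log T})$ against the best of all traces.*

*Proof.* We have $\nabla P_{\theta_0}(o)=P_{\theta_0}(o)s_o$, so the $s_o$ span a space of dimension $d_0=m-1$. Also $\sum_oP_{\theta_0}(o)(1,s_o)=(1,0)$. The $m$ vectors $(1,s_o)$ therefore span a space of dimension $m$ and are independent.

By Theorem 8, $\sum_oQ(\phi=o)(1,s_o)=(1,0)$. Independence gives $Q(\phi=o)=P_{\theta_0}(o)>0$ for each $o$. Property 1 of that theorem rules out two traces with the same outcome. Lemma 16 gives the regret bound. $\square$

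We now drop Assumption 1. The scores may have full rank, so we balance only along random parameter directions. For $1\le j\le d$, let
$$\sigma_j=\min_{\dim U=j}\ \mathbb E_\pi\big[\operatorname{dist}(s,U)\big],$$
where $U$ ranges over linear subspaces. The outcome means $\mathbb E_\pi[s\mid\phi=o]$ span at most $m-1$ dimensions. So for $2\le m\le d+1$,
$$\sigma_{m-1}\le\mathbb E_\pi\big\|s-\mathbb E_\pi[s\mid\phi]\big\|.$$
For larger $m$, Theorem 8 already gives a batch of fewer than $m$ traces.

**Theorem 10** (Soft generalization). *Let $\Omega\in\mathbb R^{d\times(j+2)}$ have independent standard Gaussian entries. Algorithm 1 with $\Omega^\top s$ in place of $s$ returns at most $j+3$ traces. For every reward function, the probability that none is correct is at most*
$$\inf_u\{\ell(u)+\sigma_j\|u\|\}.$$

*Proof.* We adapt the Gaussian range argument of Halko et al. (2011). Fix $u$, and rotate coordinates so that the optimal $U$ is spanned by the first $j$ axes. Split $u=(u_1,u_2)$, $s=(s_1,s_2)$ and the rows of $\Omega$ into $\Omega_1,\Omega_2$ accordingly.

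Put $c=\Omega_1^\top(\Omega_1\Omega_1^\top)^{-1}u_1$. Then $\Omega c-u=(0,\Omega_2c-u_2)$, and Lemma 15 gives $\mathbb E\|c\|^2=\|u_1\|^2$. Since $\Omega_2$ is centered and independent of $c$, every fixed $s$ satisfies
$$\mathbb E_\Omega\big[((\Omega c-u)\cdot s)^2\big]=\|u_1\|^2\|s_2\|^2+(u_2\cdot s_2)^2\le\|u\|^2\|s_2\|^2.$$

Conditional on $\Omega$, apply Theorem 8 and (3) to the model restricted to $\theta_0+\operatorname{range}(\Omega)$. The failure probability is at most
$$\ell(\Omega c)\le\ell(u)+\mathbb E_\pi|(\Omega c-u)\cdot s|.$$
Average over $\Omega$, apply Cauchy–Schwarz for each fixed $s$, and use $\mathbb E_\pi\|s_2\|=\sigma_j$. $\square$

### A.5 Compatible Rewards: Sampling and Training

For every $w$, properties 2 and 3 of Theorem 8 give

$$
\mathbb E\big|Q[r]-p\big|=\mathbb E\big|Q[r-p-w\cdot s]\big|\le\mathbb E_\pi|r-p-w\cdot s|. \tag{4}
$$

**Theorem 11** (Exact sampling). *Suppose $r-p=w\cdot s$ for some unknown $w$. Then $Q[r]=p$ almost surely. For every $\beta>0$, a trace drawn with probability proportional to $Q(y)e^{r(y)/\beta}$ has law exactly $\pi_\beta^\star\propto\pi e^{r/\beta}$. This uses at most $d+1$ verifier queries.*

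*Proof.* The first claim follows from (4). The normalizer $Q[e^{r/\beta}]$ is then the constant $Z=1-p+pe^{1/\beta}$. So $y$ is drawn with probability $\mathbb E[Q(y)]e^{r(y)/\beta}/Z=\pi_\beta^\star(y)$. $\square$

The hypothesis holds whenever the model contains the beginning of the regularization path. Indeed, if $\pi_{\theta(t)}\propto\pi e^{tr}$ for small $t\ge0$ along a differentiable curve starting at $\theta_0$, then $\dot\theta(0)\cdot s=r-p$.

From here on, questions $x$ are drawn from a distribution on a finite set of arbitrary size. Write $p_\theta(x)$ and $s_\theta(x,y)$ for the success probability and the score at $\theta$.

**Assumption 2** (Approximate compatibility during training). For all $\theta,x,y$, the log-likelihood is twice continuously differentiable, with $\|s_\theta(x,y)\|\le G$ and $\|\nabla^2\log\pi_\theta(y\mid x)\|_{\rm op}\le L$. For every $\theta$ there is $w$ with $\|w\|\le B$ and
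$$\mathbb E_x\left[\frac{\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}|r-p_\theta(x)-w\cdot s_\theta|}{p_\theta(x)}\right]\le\varepsilon.$$

For example, consider a deterministic finite-state machine whose state records the position and whose final state decides correctness. A softmax policy with one logit per state and token satisfies the assumption with $\varepsilon=0$ and $B=\sqrt d$, by taking $w$ to be its table of advantages.

At step $t$, draw a question, run Algorithm 1 at $\theta_t$, and verify the batch. Then update
$$\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=\frac{Q[r\,s_{\theta_t}]}{Q[r]},$$
with $g_t=0$ if $Q[r]=0$.

**Theorem 12** (Training). *Let $\Lambda=\mathbb E_x\log(1/p_{\theta_0}(x))\in(0,\infty)$ and $\eta=\sqrt{2\Lambda/(LG^2T)}$. Under Assumption 2,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[1-p_{\theta_t}(x)\big]\le B\Big(\frac{8LG^2\Lambda}{T}\Big)^{1/4}+(1+BG)\varepsilon.$$

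*Proof.* Let $f(\theta)=\mathbb E_x\log p_\theta(x)$, so $\nabla f=\mathbb E_x\big[\mathbb E_y[rs_\theta]/p_\theta(x)\big]$. Since $\mathbb E_y[r(r-p_\theta)]=p_\theta(1-p_\theta)$, Assumption 2 gives

$$
B\|\nabla f\|\ge w\cdot\nabla f\ge\mathbb E_x[1-p_\theta(x)]-\varepsilon. \tag{5}
$$

Next, $\|g_t\|\le G$ and
$$g_t-\frac{Q[rs_{\theta_t}]}{p_{\theta_t}(x)}=g_t\Big(1-\frac{Q[r]}{p_{\theta_t}(x)}\Big).$$
By (4) and the unbiasedness of $Q$, the conditional mean $\bar g_t$ of $g_t$ satisfies $\|\bar g_t-\nabla f(\theta_t)\|\le G\varepsilon$. Hence
$$2\,\nabla f(\theta_t)\cdot\bar g_t\ge\|\nabla f(\theta_t)\|^2-G^2\varepsilon^2.$$

Finally,
$$\nabla^2\log p_\theta(x)=\mathbb E[\nabla^2\log\pi_\theta\mid r=1]+\operatorname{Cov}(s_\theta\mid r=1)\succeq-LI.$$
Thus $f(\theta_{t+1})\ge f(\theta_t)+\eta\nabla f(\theta_t)\cdot g_t-L\eta^2G^2/2$. Take expectations and sum over $t$, using $f\le0$ and $f(\theta_0)=-\Lambda$:
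$$\frac1T\sum_t\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Lambda}{\eta T}+L\eta G^2+G^2\varepsilon^2=\sqrt{\frac{8LG^2\Lambda}{T}}+G^2\varepsilon^2.$$
Jensen's inequality and (5) finish the proof. $\square$

### A.6 Generalization across Questions

We return to scores at the base model and make no compatibility assumption. Define $\bar\delta$ by (2) with pairs $(x,y)$ in place of traces. For a verified batch, put $\ell_Q(u)=Q[(1-r)(1+u\cdot s)_+]$.

> **Algorithm 2: Learning from Balanced Batches**
>
> **Train.** Draw $n$ independent questions and one verified balanced batch $Q_i$ for each. Let $\hat u$ be the minimum-norm minimizer of $\sum_i\ell_{Q_i}(u)$.
>
> **Test.** On a new question, draw a balanced batch $Q$. Output one trace with probability proportional to $Q(y)(1+\hat u\cdot s(y))_+$.

Training requires one linear program and one convex quadratic program.

**Theorem 13.** *The expected test accuracy of Algorithm 2 is at least $\bar\delta-C\sqrt{d\log(2d)/n}$, for a universal constant $C$. If $\bar\delta=1$, it is at least $1-d/(n+1)$. Conversely, every pooled profile arises in a problem where no policy has accuracy above $\bar\delta$.*

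*Proof.* The normalizer at test time is at least $Q[1+\hat u\cdot s]=1$. So the conditional failure probability is at most $f_{\hat u}(Q)$, where $f_u(Q)=\min\{1,\ell_Q(u)\}$.

We first bound the pseudo-dimension of $\{f_u\}$. Fix $N$ verified batches and $N$ thresholds. The batches involve at most $N(d+1)$ affine functions $u\mapsto1+u\cdot s(y)$. By Lemma 17, these have at most $(N(d+1)+1)^d$ positivity patterns. Within one pattern every $\ell_Q$ is affine, so the threshold comparisons have at most $(N+1)^d$ patterns. Shattering therefore requires
$$2^N\le(N(d+1)+1)^d(N+1)^d,$$
which gives $N=O(d\log(2d))$.

Let $u^\star$ minimize the pooled loss. Unbiasedness gives $\mathbb E\,\ell_Q(u^\star)=1-\bar\delta$. By Lemma 17 and the choice of $\hat u$,
$$\mathbb E f_{\hat u}(Q)-C\sqrt{\frac{d\log(2d)}n}\le\mathbb E\Big[\frac1n\sum_i\ell_{Q_i}(\hat u)\Big]\le\mathbb E\Big[\frac1n\sum_i\ell_{Q_i}(u^\star)\Big]=1-\bar\delta.$$

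For $\bar\delta=1$ we use the leave-one-out argument of Calafiore and Campi (2005). Draw $n+1$ independent batches. The constraints $u\cdot s(y)\le-1$, one for each wrong trace in them, are all satisfied by $u^\star$. Let $\tilde u$ be their minimum-norm solution.

By the optimality conditions and Carathéodory's theorem for cones, $\tilde u$ is a nonnegative combination of at most $d$ vectors $-s(y)$ from active constraints. Removing a batch that supplies none of these leaves $\tilde u$ optimal, and that batch has zero loss at $\tilde u$. So at most $d$ batches have positive loss when left out. Exchangeability bounds the failure probability by $d/(n+1)$.

For the converse, assume $0<\bar\delta<1$, since the other cases are immediate. Split the profile as $(1-\bar\delta)P_0+\bar\delta P_1$, where both parts have mean score zero and $P_0$ has no correct atom. Realize each part as a one-token question, as in the cells of Theorem 6, and give the two questions these probabilities. The first question has no correct trace. $\square$

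### A.7 Technical Lemmas

**Lemma 14.** *The maximum in (2) equals $\min_u\ell(u)$, and both are attained.*

*Proof.* The linear program is feasible at $\nu=0$ and bounded. Introduce a multiplier $u$ for its equality constraint. Maximizing $\sum_y\nu(y)(1+u\cdot s(y))$ over $0\le\nu\le\pi(1-r)$ gives $\ell(u)$. Strong duality completes the proof. $\square$

**Lemma 15** (Inverse Wishart mean; Muirhead, 1982). *If $A\in\mathbb R^{j\times q}$ has independent standard Gaussian entries and $q\ge j+2$, then $\mathbb E[(AA^\top)^{-1}]=I/(q-j-1)$.*

**Lemma 16** (Auer et al., 2002). *On an $m$-armed stochastic bandit with rewards in $[0,1]$, UCB has expected regret $O(\sqrt{mT\log T})$ for $T\ge2$.*

**Lemma 17** (Wenocur and Dudley, 1981; van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

1. *For affine functions $a_1,\dots,a_M$ on $\mathbb R^d$, the vector $(\mathbf 1\{a_i(u)>0\})_{i\le M}$ takes at most $(M+1)^d$ values.*
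2. *Let $\mathcal F$ be a pointwise separable class of $[0,1]$-valued functions with pseudo-dimension at most $D\ge1$. For $n$ independent, identically distributed samples, the expected supremum over $\mathcal F$ of the absolute difference between empirical and population means is $O(\sqrt{D/n})$.*
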